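\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\NT}{\mathbf{not}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{The Laws of Argument Sharing\\ in Finite Normal Argumentation Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Collective argumentation has a plain notion of admissibility, and a positive and a
negative one in which the parties share arguments. We ask how the three are related within
a single theory. Three families of sets arise in this way from a finite normal theory,
possibly with auxiliary arguments, if and only if they obey four explicit laws. For
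arbitrary finite theories in which the empty set is conflict-free but not negatively
admissible, the only law linking the three families is one already proved by Bochman. We
also show that sharing can replace disjunction: a finite propositional disjunctive program
translates in polynomial time into a normal program whose nonempty positively admissible
sets represent exactly its stable models. Skeptical reasoning with the stable theories of
Kakas and Mancarella is $\Pi^p_3$-complete for finite propositional normal programs.
\end{abstract}

\section*{Introduction}

Bochman's collective argumentation \cite{Boc02,Boc03} departs from Dung's theory
\cite{Dun95} in two ways. A set of arguments can be attacked although none of its members
is, which accommodates disjunctive programs. In addition, the parties can borrow each
other's arguments, which produces two new kinds of admissibility, positive and negative.
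Sharing matters even in \emph{normal} theories, where every attack has a single argument
as its target. These are the frameworks of \cite{NP06}, now called SETAFs. For normal
logic programs, the maximal sets of the plain, positive and negative kind represent,
respectively, the regular models, the stable theories of \cite{KM91}, and the stable
models.

We ask how far sharing can change the outcome of a debate. Precisely, which triples of
families are the admissible, positively admissible and negatively admissible sets of one
and the same theory?

For a single semantics, realizability questions go back to \cite{DDLW15}. Pairs of
standard semantics on Dung's frameworks were studied in \cite{DSLW16}. The closest result
to ours is that of Dvo\v{r}\'ak, Fandinno and Woltran \cite{DFW19}, who characterized the
families of plainly admissible sets of finite normal theories. Other related work concerns
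attacks on sets \cite{DDKRUW23} and a different, recursive weakening of admissibility
\cite{BKU24}. We know of no earlier characterization for positive admissibility in normal
theories, alone or together with the other two notions.

Our main result answers the question for finite normal theories by four laws. The
characterization in \cite{DFW19} is the case in which positive sharing changes nothing. At
the other extreme, every finite family of finite sets that contains the empty set occurs
as the family of positively admissible sets. Between these extremes a new law appears, by
which other admissible sets, in unbounded number, can force two positions to be jointly
acceptable.

Section 1 recalls the definitions, and Section 2 proves the main result. Section 3 drops
normality and gives the corresponding result for finite theories in which the empty set is
conflict-free but not negatively admissible. Section 4 shows that sharing can simulate
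attacks on sets, and determines the complexity of stable theories.

\section{Collective Argumentation and Admissibility}

The following notions are taken from \cite{Boc02}.

\begin{defn}
A \emph{collective argumentation theory} consists of a set of arguments and a relation
$\ha$ between its finite subsets that is preserved under enlarging either side. For
infinite sets, $\Gamma\ha\Delta$ means that some finite subset of $\Gamma$ attacks some
finite subset of $\Delta$. The theory is
\begin{itemize}
\item \emph{affirmative} if nothing attacks $\emptyset$;
\item \emph{normal} if $\Gamma\ha\Delta$ holds only when $\Gamma\ha\alpha$ for some
$\alpha\in\Delta$.
\end{itemize}
\end{defn}

In attacks, commas denote unions, and braces around singletons are omitted. The theory
\emph{generated} by a list of attacks has $\Gamma\ha\Delta$ iff some listed attack has its
source inside $\Gamma$ and its target inside $\Delta$. A set is \emph{conflicting} if it
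attacks itself, and \emph{conflict-free} otherwise. We write
$[\Gamma]=\{\alpha\mid\Gamma\nha\alpha\}$.

\begin{defn}
Let $\Gamma\ha^+\Delta$ mean $\Gamma,\Delta\ha\Delta$, and let $\Gamma\ha^-\Delta$ mean
$\Gamma\ha\Gamma,\Delta$. A conflict-free set $\Gamma$ is \emph{admissible} if
$\Delta\ha\Gamma$ always implies $\Gamma\ha\Delta$. It is \emph{positively} or
\emph{negatively admissible} if the same holds for $\ha^+$ or $\ha^-$, respectively.
\end{defn}

In a normal theory, the maximal admissible sets are the \emph{preferred extensions}, and
the maximal positively admissible sets are the \emph{stable theories}. The \emph{stable
sets} are the solutions of $\Gamma=[\Gamma]$. They coincide with the maximal negatively
admissible sets \cite[Theorem 3.2]{Boc02}.

Both kinds of sharing can be tested on supersets of the given set.

\begin{lem}\label{neg}
A conflict-free set $\Gamma$ is negatively admissible iff it attacks each of its
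conflicting supersets. In a normal theory, this holds iff $[\Gamma]$ is conflict-free.
\end{lem}

\begin{proof}
If $S\supseteq\Gamma$ is conflicting, then $S\ha^-\Gamma$, and $\Gamma\ha^-S$ means
$\Gamma\ha S$. Conversely, if $\Delta\ha^-\Gamma$, then $\Gamma\cup\Delta$ is conflicting,
and an attack of $\Gamma$ on it means $\Gamma\ha^-\Delta$. In a normal theory, $[\Gamma]$
is the largest superset of $\Gamma$ that $\Gamma$ does not attack.
\end{proof}

\begin{defn}
In a normal theory, $S$ \emph{refutes} $\Gamma$ if $\Gamma\subseteq S$, $S\ha\Gamma$ and
$S\nha S\setminus\Gamma$.
\end{defn}

\begin{lem}\label{pos}
In a normal theory, $\Gamma$ is positively admissible iff no set refutes it.
\end{lem}

\begin{proof}
A conflicting set refutes itself. If $\Delta\ha^+\Gamma$ but not $\Gamma\ha^+\Delta$, then
$\Gamma\cup\Delta$ refutes $\Gamma$. Conversely, if $S$ refutes $\Gamma$, then
$S\setminus\Gamma$ positively attacks $\Gamma$ and is not positively attacked by it.
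\end{proof}

If all attacks are generated by single arguments, the lemma says that positive
admissibility just disregards self-attacking arguments, as does the cogency approach of
\cite{BT09}. The additional expressive power found below therefore depends on joint
attacks.

To keep auxiliary arguments from being accepted, we use the familiar device of an odd
cycle.

\begin{lem}\label{guard}
In a normal theory, let $H$ be a set containing three distinct arguments $u,v,w$, and let
$\C{N}$ be a possibly empty family of sets disjoint from $H$. Suppose that
\begin{itemize}
\item $u$ attacks every argument in $H\setminus\{u,v,w\}$;
\item every member of $\C{N}$ attacks every argument in $H$;
\item a set attacks one of $u,v,w$ iff it includes a member of $\C{N}$ or contains the
predecessor of that argument in the cycle $u\to v\to w\to u$.
\end{itemize}
Then no positively admissible set meets $H$.
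\end{lem}

\begin{proof}
A conflict-free set $\Psi$ that meets $H$ includes no member of $\C{N}$ and contains at
most one of $u,v,w$. If it contains one, let $p$ be its predecessor; otherwise let $p=u$.
Then $\Psi\cup\{p\}$ attacks $\Psi$ but not $p$, so it refutes $\Psi$.
\end{proof}

\section{The Laws of Sharing}

Fix a finite set $B$ and three families $\D,\D^+,\D^-$ of its subsets.

\begin{defn}
A theory whose arguments include $B$ \emph{realizes} $(\D,\D^+,\D^-)$ if these are exactly
its families of admissible, positively admissible and negatively admissible sets.
\end{defn}

As in \cite{DDLW15,DFW19}, auxiliary arguments outside $B$ are allowed, but no projection
is taken: they must not occur in any set of the three kinds. For $\Gamma\subseteq B$, put
\[\Gamma^\circ=\bigcup\{\Delta\in\D^+\mid\Gamma\subseteq\Delta\}.\]
In any realizing theory $\Gamma^\circ\subseteq[\Gamma]$, because the members of $\D^+$ are
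conflict-free.

\begin{thm}\label{main}
The triple $(\D,\D^+,\D^-)$ is realized by a finite normal theory iff it satisfies the
following conditions.
\begin{description}
\item[(Inclusion)] $\emptyset\in\D$ and $\D^-\subseteq\D\subseteq\D^+$.
\item[(Union)] If $\Gamma,\Delta\in\D$ and $\Delta\subseteq\Gamma^\circ$, then
$\Gamma\cup\Delta\in\D$.
\item[(Sponsorship)] If $\Gamma\in\D$, $\Delta\in\D^+$, and each
$\gamma\in\Gamma\setminus\Delta$ belongs to some $\Phi_\gamma\in\D$ with
$\Gamma\cup\Delta\subseteq\Phi_\gamma^\circ$, then $\Gamma\cup\Delta\in\D^+$.
\item[(Saturation)] If $\Gamma\in\D^-$ and
$\Gamma\subseteq\Delta\subseteq\Gamma^\circ$, then $\Delta\in\D^-$.
\end{description}
When they hold, $|B|+4$ auxiliary arguments suffice.
\end{thm}

We call $\Phi_\gamma$ a \emph{sponsor} of $\gamma$. Taking every sponsor to be $\Gamma$
gives a simpler law:
\begin{description}
\item[(Mixed Union)] If $\Gamma\in\D$, $\Delta\in\D^+$ and $\Delta\subseteq\Gamma^\circ$,
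then $\Gamma\cup\Delta\in\D^+$.
\end{description}
This law cannot replace Sponsorship. Sponsors may be incompatible with one another, and no
bound can be placed on their number.

\begin{exam}
Let $k\geq2$ and $B=\{c,a_1,b_1,\dots,a_k,b_k\}$. Put $E=\{a_1,\dots,a_k\}$ and
$\Phi_i=\{a_i,b_i\}$. Let $\D$ consist of $\emptyset$, $E$, and all $\Phi_i$ and
$E\cup\Phi_i$. Let $\D^+$ contain in addition $\{c\}$ and all $\Phi_i\cup\{c\}$, and let
$\D^-$ be empty. Then
\[E^\circ=B\setminus\{c\},\qquad \Phi_i^\circ=E\cup\{b_i,c\},\qquad
(E\cup\Phi_i)^\circ=E\cup\{b_i\},\]
and Inclusion, Union and Saturation hold.

Suppose $\Gamma\in\D$, $\Delta\in\D^+$ and $\Gamma\cup\Delta\notin\D^+$. If the union
contains two of the $b_i$, the one in $\Gamma$ has no sponsor. Otherwise the union
includes $E\cup\{c\}$, so $c\in\Delta$ and only the sets $\Phi_j$ can be sponsors. If the
union also contains some $b_i$, then for $j\neq i$ the argument
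$a_j\in\Gamma\setminus\Delta$ has no sponsor. There remains the pair $\Gamma=E$,
$\Delta=\{c\}$, for which the premise of Sponsorship holds but requires all of
$\Phi_1,\dots,\Phi_k$. So the triple is not realizable by a normal theory, although it
satisfies every instance of Sponsorship with fewer than $k$ distinct sponsors.
\end{exam}

\subsection{Necessity of the Laws}

The main step is a form of Dung's Fundamental Lemma that mixes two kinds of admissibility.

\begin{lem}\label{fund}
In a normal theory, let $\Gamma$ be admissible and $\Delta$ positively admissible. If
$\Gamma,\Delta\nha\Gamma\setminus\Delta$, then $\Gamma\cup\Delta$ is positively
admissible.
\end{lem}

\begin{proof}
Put $S=\Gamma\cup\Delta$. This set neither attacks $S\setminus\Delta$ nor refutes
$\Delta$, so it is conflict-free. Suppose $T$ refutes $S$. Then $\Gamma$ attacks neither
$S$ nor $T\setminus S$. Hence $\Gamma\nha T$, and admissibility gives $T\nha\Gamma$. It
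follows that $T$ attacks $\Delta$, but does not attack
$T\setminus\Delta\subseteq\Gamma\cup(T\setminus S)$. So $T$ refutes $\Delta$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, necessity]
\emph{Inclusion.} Nothing attacks $\emptyset$. If $\Gamma\in\D^-$ and $\Delta\ha\Gamma$,
then $\Gamma\ha\Gamma,\Delta$, and so $\Gamma\ha\Delta$ because $\Gamma$ is conflict-free.
If $\Gamma\in\D$ and a superset $S$ attacks $\Gamma$, then $\Gamma$ attacks $S$, and hence
$S\setminus\Gamma$. So nothing refutes $\Gamma$.

\emph{Sponsorship.} A sponsor $\Phi_\gamma$ does not attack $\Gamma\cup\Delta$, since
$\Phi_\gamma^\circ\subseteq[\Phi_\gamma]$. Being admissible, it is not attacked by
$\Gamma\cup\Delta$ either. So $\Gamma\cup\Delta$ attacks no
$\gamma\in\Gamma\setminus\Delta$, and Lemma \ref{fund} applies.

\emph{Union.} By Mixed Union, $\Gamma\cup\Delta$ is conflict-free. Any set attacking it
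attacks $\Gamma$ or $\Delta$, and is therefore counterattacked.

\emph{Saturation.} Both $\Delta$ and $[\Delta]$ are included in $[\Gamma]$, so the claim
follows from Lemma \ref{neg}.
\end{proof}

\subsection{A Realizing Theory}

Assume now that the four laws hold. Two ideas come from the canonical frameworks of
\cite{DDLW15,DFW19}: an intended set should attack whatever it is never accepted with, and
self-attacking arguments can destroy unwanted admissible sets. The new difficulty is that
one attack relation has to produce all three families, while self-attacking arguments have
no effect on positive admissibility.

The auxiliary arguments are
\[H=\{\bar\alpha\mid\alpha\in B\}\cup\{s,u,v,w\}.\]
Attacks on them are generated by
\begin{gather*}
\alpha\ha\bar\alpha,\quad u\ha\bar\alpha\quad(\alpha\in B),\qquad
\Gamma\ha h\quad(\Gamma\in\D^-,\ h\in H),\\
s\ha s,\quad u\ha s,\quad u\ha v,\quad v\ha w,\quad w\ha u.
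\end{gather*}
For $\Phi\in\D$ and $S\subseteq B\cup H$, put
\[\Phi^*=\Phi^\circ\cup\{h\in H\mid\Phi\nha h\},\qquad
\pi(S)=\bigcup\{\Phi\in\D\mid S\subseteq\Phi^*\}.\]
We intend $\Phi^*$ to equal $[\Phi]$. Then $S$ must not attack any argument in $\pi(S)$,
since some member of $\D$ would have no reply.

\begin{defn}
A set $\Delta\in\D^+$ \emph{pacifies} $S\subseteq B\cup H$ if $S\cup\Delta$ attacks no
argument in $S\cap H$, and
\[S\cap B\subseteq\Delta\cup\pi(S\cup\Delta).\]
A set is \emph{quiet} if some member of $\D^+$ pacifies it.
\end{defn}

The attacks on $\alpha\in B$ are defined by
\begin{equation}\label{att}
S\ha\alpha\quad\text{iff}\quad\alpha\notin\pi(S)\text{ and }S\cup\{\alpha\}
\text{ is not quiet}.
\end{equation}
The operator $\pi$ reverses inclusion, so subsets of quiet sets are quiet. Condition
\eqref{att} is therefore monotone in $S$. Letting $S$ attack a set when it attacks one of
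its members, we obtain a normal theory.

\begin{lem}\label{plus}
Every $\Delta\in\D^+$ is positively admissible.
\end{lem}

\begin{proof}
Suppose $S$ refutes $\Delta$. Then $S$ attacks an argument in $S\cap B$, so it is not
quiet. By \eqref{att} it attacks every argument in $(S\cap B)\setminus\pi(S)$. But it
attacks nothing in $S\setminus\Delta$. Hence it attacks nothing in $S\cap H$, and
$S\cap B\subseteq\Delta\cup\pi(S)$. As $S\cup\Delta=S$, this says that $\Delta$ pacifies
$S$, a contradiction.
\end{proof}

The next lemma is the only place where the full strength of Sponsorship is used.

\begin{lem}\label{allow}
For every $\Gamma\in\D$, we have $[\Gamma]=\Gamma^*$. Consequently, the members of $\D$
are admissible, and those of $\D^-$ are negatively admissible.
\end{lem}

\begin{proof}
The two sets agree on $H$ by definition, and $\Gamma^\circ\subseteq[\Gamma]$ by Lemma
\ref{plus}. Let $\beta\in B\cap[\Gamma]$. We must show $\beta\in\Gamma^\circ$.

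If $\beta\in\pi(\Gamma)$, then $\beta\in\Phi$ for some $\Phi\in\D$ with
$\Gamma\subseteq\Phi^\circ$. By Union, $\Phi\cup\Gamma\in\D\subseteq\D^+$, so
$\beta\in\Gamma^\circ$.

If $\beta\notin\pi(\Gamma)$, then by \eqref{att} some $\Delta\in\D^+$ pacifies
$\Gamma\cup\{\beta\}$. Thus
\[\Gamma\cup\{\beta\}\subseteq\Delta\cup\pi(\Gamma\cup\{\beta\}\cup\Delta).\]
Since $\pi$ reverses inclusion, we get $\beta\in\Delta$ and
$\Gamma\setminus\Delta\subseteq\pi(\Gamma\cup\Delta)$. The latter is the premise of
Sponsorship. Hence $\Gamma\cup\Delta\in\D^+$, and again $\beta\in\Gamma^\circ$.

Now if $S$ attacks $\alpha\in\Gamma$, then $\alpha\notin\pi(S)$, so
$S\not\subseteq\Gamma^*=[\Gamma]$. Thus $\Gamma\ha S$, and $\Gamma$ is admissible. If
moreover $\Gamma\in\D^-$, then $[\Gamma]=\Gamma^\circ$. By Saturation this set lies in
$\D^-\subseteq\D^+$, so it is conflict-free, and Lemma \ref{neg} applies.
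\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, sufficiency]
It remains to exclude unintended sets. By the necessity of Inclusion, a set $\Psi$ of any
of the three kinds is positively admissible. By Lemma \ref{guard}, $\Psi\subseteq B$.

If $\Psi$ includes some $\Gamma\in\D^-$, then $\Psi\subseteq[\Gamma]=\Gamma^\circ$, since
$\Psi$ is conflict-free. By Saturation and Inclusion, $\Psi$ belongs to all three
families.

Suppose that $\Psi$ includes no member of $\D^-$. Then it does not attack its conflicting
superset $\Psi\cup\{s\}$, so it is not negatively admissible. We show that $\Psi\in\D^+$,
and that $\Psi\in\D$ if $\Psi$ is admissible. Put
\[R=\{\bar\alpha\mid\alpha\in B\setminus\Psi\}.\]
Any subset of $B$ that does not attack $R$ is included in $\Psi$.

The set $S=\Psi\cup R$ does not attack $R$. Since it does not refute $\Psi$, it does not
attack $\Psi$. By \eqref{att}, either $S$ is quiet or $\Psi\subseteq\pi(S)$, and in the
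latter case $\emptyset$ pacifies $S$. So some $\Delta\in\D^+$ pacifies $S$. This $\Delta$
does not attack $R$, whence $\Delta\subseteq\Psi$ and $S\cup\Delta=S$. Likewise, every
$\Phi\in\D$ with $S\subseteq\Phi^*$ satisfies $\Phi\subseteq\Psi\subseteq\Phi^\circ$.
Therefore
\[\Psi=\Delta\cup\Phi_1\cup\dots\cup\Phi_m,\qquad
\Phi_i\in\D,\quad\Psi\subseteq\Phi_i^\circ.\]
Adding the $\Phi_i$ to $\Delta$ one at a time, we obtain $\Psi\in\D^+$ by Mixed Union.

Finally, let $\Psi$ be admissible. It does not attack $T=R\cup\{s\}$, so $T\nha\Psi$. No
set containing $s$ is quiet, so \eqref{att} gives $\Psi\subseteq\pi(T)$. Thus $\Psi$ is a
union of sets $\Phi\in\D$ included in it. Since $\Psi\in\D^+$, each of them satisfies
$\Psi\subseteq\Phi^\circ$. Starting from $\emptyset$ and applying Union repeatedly, we
obtain $\Psi\in\D$.
\end{proof}

The number of auxiliary arguments is optimal up to a constant factor. Let $B$ consist of
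$m$ disjoint pairs, let $\D=\D^+$ consist of all unions of these pairs, and let $\D^-$ be
empty. The four laws hold. In a realizing normal theory $B$ is conflict-free, so its
subsets attack only auxiliary arguments. If $\Gamma,\Delta\in\D$ attacked the same ones
and $\alpha\in\Delta\setminus\Gamma$, then $\Gamma\cup\{\alpha\}\notin\D$ would be
admissible. So the $2^m$ members of $\D$ attack distinct sets, and at least $m=|B|/2$
auxiliary arguments are needed.

\subsection{Special Cases and Maximal Sets}

If $\D^+=\D$, Sponsorship follows from Union. Indeed, its premise gives
$\Phi_\gamma\cup\Delta\in\D$ for each $\gamma\in\Gamma\setminus\Delta$. Hence
$\Gamma\subseteq\Delta^\circ$, and Union applies once more. In this case Union is the
\emph{set-conflict-sensitivity} of \cite{DFW19}, and we recover their characterization of
admissible sets.

If $\D=\{\emptyset\}$ and $\D^-$ is empty, the laws require only $\emptyset\in\D^+$. So a
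theory in which no argument can be defended without sharing may have arbitrary positively
admissible sets besides $\emptyset$.

The theorem also determines how the three kinds of maximal sets are related.

\begin{cor}
Families $\C{R},\C{T},\C{S}$ of subsets of $B$ are, respectively, the preferred
extensions, stable theories and stable sets of a finite normal theory iff
\begin{enumerate}
\item $\C{R}$ and $\C{T}$ are nonempty antichains, and $\C{S}\subseteq\C{R}\cap\C{T}$;
\item every member of $\C{R}$ is included in a member of $\C{T}$;
\item if $\Gamma\in\C{R}$, $\Delta\in\C{R}\cup\C{T}$ and $\Gamma\not\subseteq\Delta$, then
for some $\beta\in\Delta$ no member of $\C{T}$ includes $\Gamma\cup\{\beta\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Conditions (1) and (2) are necessary by Inclusion, and because stable sets are maximal
conflict-free sets. Condition (3) says that $\Delta\subseteq\Gamma^\circ$ implies
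$\Gamma\subseteq\Delta$. This follows from Union or Mixed Union and the maximality of
$\Delta$.

Conversely, put $\D=\C{R}\cup\{\emptyset\}$, $\D^+=\D\cup\C{T}$ and $\D^-=\C{S}$. These
families have the required maximal members and satisfy Inclusion. Union follows from (3).
Saturation holds because $\Gamma^\circ=\Gamma$ for $\Gamma\in\C{T}$. Sponsorship is
trivial if $\Delta=\emptyset$. Otherwise (3) shows that every sponsor is included in
$\Delta$, so the premise holds only when $\Gamma\subseteq\Delta$.
\end{proof}

\section{Sharing without Normality}

In general theories a stable set need not be admissible \cite{Boc02}. One law does
survive: conflict-free supersets of negatively admissible sets are negatively admissible
\cite[Theorem 3.2]{Boc02}. We now show that nothing else links the three families, outside
two boundary cases. If $\emptyset$ is conflicting, all three families are empty. If
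$\emptyset$ is negatively admissible, so is every conflict-free set; we do not treat that
case here.

\begin{thm}\label{general}
Let $\D,\D^+,\D^-$ be families of subsets of a finite set $B$, with
$\emptyset\notin\D^-$. They are realized by a finite collective theory in which
$\emptyset$ is conflict-free iff $\emptyset\in\D^+$ and the following holds:
\begin{description}
\item[(Persistence)] If $\Gamma\in\D^-$ and $\Gamma\subseteq\Delta\subseteq\Phi$ for some
$\Phi\in\D\cup\D^+\cup\D^-$, then $\Delta\in\D^-$.
\end{description}
If also $\emptyset\in\D$, the theory can be chosen affirmative.
\end{thm}

\begin{proof}
Persistence is necessary by Lemma \ref{neg}. Also, $\Delta\ha^+\emptyset$ implies
$\Delta\ha\Delta$, that is, $\emptyset\ha^+\Delta$. So $\emptyset\in\D^+$ is necessary.

For the converse, let $\C{K}$ consist of all subsets of members of $\D\cup\D^+\cup\D^-$.
Introduce auxiliary arguments $u,v,w$, an argument $x_\Psi$ for each
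$\Psi\in\C{K}\setminus\D$, and an argument $y_\Psi$ for each $\Psi\in\C{K}\setminus\D^+$.
Take the theory generated by the following attacks:
\begin{itemize}
\item[(a)] $\emptyset\ha\Phi$ for $\Phi\subseteq B$ with $\Phi\notin\C{K}$;
\item[(b)] $x_\Psi\ha\Psi$; \ $x_\Psi\ha x_\Psi$; \ and $\beta\ha x_\Psi$ for
$\beta\in B\setminus\Psi$;
\item[(c)] $\Psi,y_\Psi\ha\Psi$; \ $\Psi\ha\Psi,y_\Psi$; \ and $\beta\ha y_\Psi$ for
$\beta\in B\setminus\Psi$;
\item[(d)] $u\ha v$; \ $v\ha w$; \ $w\ha u$; \ and $u\ha y_\Psi$ for every $y_\Psi$;
\item[(e)] $\Gamma\ha\Gamma,h$ for $\Gamma\in\D^-$ and auxiliary $h$.
\end{itemize}
The sets $\Phi$ in (a), $\Psi$ in (c) and $\Gamma$ in (e) are nonempty. So the only listed
attack that can have an empty target is $x_\emptyset\ha\emptyset$, which is absent if
$\emptyset\in\D$.

Let $\Gamma$ be conflict-free and contain an auxiliary argument. Then it includes no
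member of $\D^-$, and it contains no $x_\Psi$ and at most one of $u,v,w$. Choose $p$ as in
Lemma \ref{guard}. Then $p\ha\Gamma$, while no listed attack with source inside
$\Gamma\cup\{p\}$ has a target that is empty or contains $p$. So $\Gamma$ does not
counterattack $p$ in any of the three senses.

Among subsets of $B$, the conflict-free ones are exactly the members of $\C{K}$. Fix
$\Gamma\in\C{K}$. The listed attacks with target inside $\Gamma$ are $x_\Psi\ha\Psi$ and
$\Psi,y_\Psi\ha\Psi$, for $\Psi\subseteq\Gamma$.

\emph{Plain admissibility.} For these $\Psi$, the set $\Gamma$ attacks
$\Psi\cup\{y_\Psi\}$ by (c), and it attacks $x_\Psi$ iff $\Psi\neq\Gamma$. So $\Gamma$ is
admissible iff there is no argument $x_\Gamma$, that is, iff $\Gamma\in\D$.

\emph{Positive admissibility.} If $\Delta\ha^+\Gamma$, then $\Delta$ contains $x_\Psi$ or
$y_\Psi$ for some $\Psi\subseteq\Gamma$. In the first case $\Delta\ha\Delta$. In the
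second, $\Gamma\ha\Delta$ provided $\Psi\neq\Gamma$. So $\Gamma$ is positively admissible
if $\Gamma\in\D^+$. Otherwise $y_\Gamma\ha^+\Gamma$, whereas
$\Gamma,y_\Gamma\nha y_\Gamma$.

\emph{Negative admissibility.} If $\Gamma\in\D^-$, it attacks every conflicting superset
by (a) or (e). Otherwise Persistence shows that it includes no member of $\D^-$, so it
does not attack the conflicting set $\Gamma\cup\{u,v\}$. Lemma \ref{neg} completes the
proof.
\end{proof}

\section{Sharing instead of Disjunction}

The positive attack relation of a normal theory is subject to a structural restriction,
called semi-locality in \cite{Boc02}. Nevertheless, such relations produce all the
families of admissible sets that affirmative theories do. This holds for infinite theories
as well.

\begin{thm}\label{infinite}
For a family $\C{G}$ of subsets of an arbitrary set $B$, the following are equivalent:
\begin{enumerate}
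\item $\C{G}$ is the family of positively admissible sets of a normal theory;
\item $\C{G}$ is the family of admissible sets of an affirmative collective theory;
\item $\emptyset\in\C{G}$, and every $\Psi\subseteq B$ outside $\C{G}$ has a finite subset
$E_\Psi$ such that no $\Gamma\in\C{G}$ satisfies $E_\Psi\subseteq\Gamma\subseteq\Psi$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1)$\Rightarrow$(2), take $\ha^+$ as the attack relation.

Assume (2). Then $\emptyset\in\C{G}$. Suppose that every finite subset of $\Psi$ lies in
an admissible subset of $\Psi$. As attacks have finite witnesses, $\Psi$ is conflict-free,
and any attacker of $\Psi$ attacks an admissible subset of $\Psi$, which counterattacks
it. So $\Psi\in\C{G}$, and (3) follows.

Assume (3), and note that each $E_\Psi$ is nonempty. Take the cycle on $u,v,w$, and for
each $\Psi\subseteq B$ outside $\C{G}$ add an argument $x_\Psi$ with the attacks
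\[E_\Psi,x_\Psi\ha\alpha\quad(\alpha\in E_\Psi),\qquad
\beta\ha x_\Psi\quad(\beta\in B\setminus\Psi),\qquad u\ha x_\Psi.\]
By Lemma \ref{guard}, all positively admissible sets lie in $B$. Each such $\Psi$ is
refuted by $\Psi\cup\{x_\Psi\}$. Now let $\Gamma\in\C{G}$ be attacked by
$S\supseteq\Gamma$. Then $S\supseteq E_\Psi\cup\{x_\Psi\}$ for some $\Psi$. Either
$\Gamma\not\subseteq\Psi$, and $S$ attacks $x_\Psi$, or $E_\Psi\not\subseteq\Gamma$, and
$S$ attacks an argument in $E_\Psi\setminus\Gamma$. So $S$ does not refute $\Gamma$.
\end{proof}

\subsection{Disjunctive Programs and Stable Theories}

The last construction can be very large. For stable models of disjunctive programs there
is an efficient one. All programs below are finite and propositional.

The theory of a normal program has an argument $\NT p$ for each atom $p$. A set $S$
attacks $\NT p$ if $p$ is derivable from the program when the literals in $S$ are assumed.
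As noted in \cite{Boc02}, the positively admissible sets of this normal theory are the
\emph{weakly stable sets} of \cite{KM91}. We name the argument $\NT p$ by its atom $p$,
and identify a truth assignment with the set of variables it makes true.

\begin{thm}\label{circuit}
Given a Boolean circuit $C$ whose inputs are partitioned into $B$ and $Y$, one can
construct in polynomial time a normal program whose weakly stable sets are exactly
$\emptyset$ and those $\Gamma\subseteq B$ such that $C$ accepts $\Gamma\cup Z$ for no
$Z\subseteq Y$.
\end{thm}

\begin{proof}
Move the negations of $C$ to its inputs in the standard way, and replace each $\neg x$ by
a new input $\bar x$. Conjoin the result with $\bigwedge_{x\in B\cup Y}(x\lor\bar x)$.
This gives a monotone circuit $M$.

The program has the atoms $x,\bar x$ for $x\in B\cup Y$, the atoms $u,v,w$, and a further
atom for each gate of $M$. An input gate $g$ labelled $z$ has the rule $g\gets\NT z$. A
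conjunction gate has one rule with all its children in the body, and a disjunction gate
has one rule for each child. Every gate also has the rule $g\gets\NT g$. With $o$ the
output gate, the remaining rules are
\begin{gather*}
a\gets o\quad(a\in B),\qquad y\gets\NT u\quad(y\in Y),\\
\bar x\gets\NT x,\quad\bar x\gets\NT u\quad(x\in B\cup Y),\\
v\gets\NT u,\quad w\gets\NT v,\quad u\gets\NT w.
\end{gather*}

Gate arguments attack themselves. So they occur in no weakly stable set, and in no
refutation of a set that avoids them. We may therefore disregard them. A set $S$ of the
remaining arguments attacks $a\in B$ iff $M$ accepts the set of its inputs that lie in
$S$. By Lemma \ref{guard}, every weakly stable set is included in $B$. Nothing refutes
$\emptyset$.

Let $\emptyset\neq\Gamma\subseteq B$. If $C$ accepts $I=\Gamma\cup Z$, then $M$ accepts
\[S=I\cup\{\bar x\mid x\in(B\cup Y)\setminus I\}.\]
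This set attacks $\Gamma$ and nothing in $S\setminus\Gamma$, so it refutes $\Gamma$.

Conversely, suppose $S$ refutes $\Gamma$. Then $M$ accepts, so $S$ attacks every argument
in $B$. Hence $S\cap B=\Gamma$. For each $x\in B\cup Y$, the set $S$ contains one of
$x,\bar x$ by the choice of $M$. It cannot contain both, since it would then attack
$\bar x\in S\setminus\Gamma$. So $C$ accepts $\Gamma\cup(S\cap Y)$.
\end{proof}

\begin{cor}
Let $P$ be a disjunctive program, and let $B$ consist of its atoms and one new atom. One
can construct in polynomial time a normal program whose nonempty weakly stable sets are
exactly the sets $\{\NT p\mid p\in B\setminus I\}$, where $I$ is a stable model of $P$.
\end{cor}

\begin{proof}
A set $I\subseteq B$ fails to be stable iff it is not a model of the reduct $P^I$, or some
proper subset of it is. A circuit of polynomial size checks this from $B\setminus I$ and a
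code $Z$ for the subset. The new atom lies in no stable model, so $B\setminus I$ is
nonempty for stable $I$.
\end{proof}

No such translation exists for plain admissibility unless $\mathrm{NP}=\Sigma^p_2$. The
existence of a nonempty admissible set of a normal program is in NP, while the existence
of a stable model of a disjunctive program is $\Sigma^p_2$-complete \cite{EG95}.

For preferred extensions of normal programs, credulous and skeptical reasoning are
NP-complete and $\Pi^p_2$-complete, respectively (see \cite{DNT02}). Sharing raises both
by one level.

\begin{cor}
For normal programs, deciding whether
\begin{enumerate}
\item a given set is weakly stable is coNP-complete;
\item a given argument belongs to some stable theory is $\Sigma^p_2$-complete;
\item a given set is a stable theory is $\Pi^p_2$-complete;
\item a given argument belongs to every stable theory is $\Pi^p_3$-complete.
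\end{enumerate}
\end{cor}

\begin{proof}
Whether one set refutes another is decidable in polynomial time. This gives the upper
bound in (1), and also in (2), since every weakly stable set extends to a stable theory. A
stable theory is an unrefuted set all of whose proper supersets are refuted, which gives
the upper bounds in (3) and (4).

For hardness we apply Theorem \ref{circuit}. For (1), take $B=\{q\}$ and $C=\varphi(Y)$.
Then $\{q\}$ is weakly stable iff $\varphi$ is unsatisfiable.

For (2) and (3), given $\exists X\forall Y\varphi$, take $B=X\cup\{q\}$ and
$C=\neg(q\land\varphi)$. If the formula is true, $q$ belongs to a stable theory, and
$\emptyset$ is not one. If it is false, $\emptyset$ is the only stable theory.

For (4), consider $\forall X\exists W\forall Y\varphi$ with $X\neq\emptyset$. Let $B$
consist of $X$, copies $x'$ of the variables in $X$, the set $W$, and $q$. For
$I\subseteq X$, put $\hat I=I\cup\{x'\mid x\in X\setminus I\}$. Let $C$ reject
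$\Gamma\cup Z$ exactly when $\Gamma$ has the form $\hat I$, or has the form
$\hat I\cup J\cup\{q\}$ with $J\subseteq W$ and $\varphi(I,J,Z)$ true. The nonempty weakly
stable sets are then all the $\hat I$, together with those $\hat I\cup J\cup\{q\}$ for
which $\forall Y\varphi(I,J,Y)$ holds. The sets $\hat I$ are nonempty and pairwise
incomparable, so $\hat I$ is a stable theory iff it has no such $J$. Hence $q$ belongs to
every stable theory iff the formula is true.
\end{proof}

\section{Conclusions}

In finite normal theories, four laws describe all the relations among the three kinds of
admissible sets. Taken alone, the positively admissible sets of such theories obey no law
except that the empty set is among them. Sharing in normal programs is also strong enough
to express the stable models of disjunctive programs at polynomial cost.

We have left open the joint description of the three families for infinite theories, and
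for non-normal theories in which the empty set is negatively admissible. It would also be
interesting to know which further laws appear when auxiliary arguments are forbidden.

\end{document}
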